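\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Pb}{P_{\mathrm{b}}}
\newcommand{\rLP}{r_{\mathrm{LP}}}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\newcommand{\e}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\allowdisplaybreaks

\title{Local Decoding Falls Short of Capacity\\
for Binary Hash Ensembles and\\
for List-Decodable Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
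\maketitle

\begin{abstract}
This paper asks whether the constrained-random-number generator in the decoder of a distributed source code can be replaced by a local algorithm. For a doubly symmetric binary source with any crossover probability $p\in(0,1/2)$, the answer is negative on an interval of rates above the Slepian-Wolf limit. On this interval, for every ensemble with the hash property, a decoder that reads $o(n/\log n)$ side-information symbols per reproduced bit is asymptotically no better than one that ignores the codeword. As $\rho=1-2p\to0$, the largest rate saving of such ensembles and decoders lies between the orders $\rho^4$ and $\rho^4\log(1/\rho)$, against $\rho^2$ without locality. The method also applies to binary linear codes that are locally list decodable with $K$ queries and list size $L$, where $K\log(2L)=o(n)$. Their rate is bounded away from list-decoding capacity at every fixed radius in $(0,1/2)$, and is $O(\eta^3\log(1/\eta))$ at radius $(1-\eta)/2$ for small $\eta$.
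\end{abstract}

\section{Introduction}

The subject of this paper is the decoder of the distributed source code of Muramatsu \cite{M24}. That code has two components: a function drawn from an ensemble with the hash property \cite{MM10,M14}, and a constrained-random-number generator, which samples a sequence from its conditional distribution given the value of the function. Any ensemble with the hash property attains the optimal rates, including ensembles of sparse matrices. Sparseness is of interest because it suggests approximating the generator by message passing.

This leaves a basic question. Is there \emph{any} ensemble with the hash property for which a local algorithm can do the work of the generator at rates close to the limit? We show that there is none, already for lossless coding of a binary symmetric source with side information \cite{SW73}. We prove the following results, where $n$ is the block length.
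\begin{itemize}
\item
For every doubly symmetric binary source with crossover probability $p\in(0,1/2)$, there is an explicit rate $\rLP(p)$, strictly above the Slepian-Wolf limit, below which the codeword is asymptotically useless to a local decoder. This holds for every ensemble with the hash property, linear or not. The decoder may read the whole codeword and $o(n/\log n)$ adaptively chosen side-information symbols for each output bit, and its computation is unrestricted.
\item
An ensemble with the hash property and a local polynomial-time decoder is constructed. For weakly correlated sources, its rate saving matches the converse up to a logarithmic factor.
\item
For binary linear codes, the hash property can be replaced by a condition on distance or on list size. In particular, binary linear codes that are locally list decodable with $K$ queries and list size $L$, where $K\log(2L)=o(n)$, cannot approach list-decoding capacity at any fixed radius in $(0,1/2)$. At radius $(1-\eta)/2$ with $\eta$ small, their rate is $O(\eta^3\log(1/\eta))$, whereas the capacity has order $\eta^2$.
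\end{itemize}
The converses use no complexity assumption. They cover the sum-product algorithm on an arbitrary factor graph as long as its outputs are local in the above sense. They do not cover arbitrarily many iterations, sequential decimation, or general polynomial-time decoders.

Section \ref{sec:def} fixes the notation. Section \ref{sec:rate} defines the local rate, states the theorems, and compares them with earlier work. Section \ref{sec:converse} proves the converses for random noise, and Section \ref{sec:construction} gives the construction. Section \ref{sec:list} treats list decoding. The lemmas shared by the proofs are in the Appendix.

\section{Definitions and Notations}
\label{sec:def}

Logarithms have base $2$, $h$ is the binary entropy function, and $u*s\equiv u(1-s)+s(1-u)$. We write $[n]\equiv\{1,\ldots,n\}$, and $\one$ denotes an indicator. Unless stated otherwise, limits are taken as $n\to\infty$ with the noise level and the decoding radius fixed. Ensembles, codes, and the positive integers $K$ and $L$ may depend on $n$.

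Binary sequences are written as elements of $\cube$, so the group operation is the coordinatewise product $xx'$. The weight of $x$ is the number of its entries equal to $-1$. Subsets of $[n]$ are identified with vectors in $\FF_2^n$. For $v\subset[n]$, let $\chi_v(x)\equiv\prod_{i\in v}x_i$. Every real function on $\cube$ has an expansion $f=\sum_v\widehat f(v)\chi_v$, and its \emph{degree} is the largest $|v|$ with $\widehat f(v)\neq0$.

For a linear code $\C\subset\cube$, let
\begin{align*}
\C^\perp&\equiv\{v\subset[n]:\chi_v(x)=1\ \text{for all}\ x\in\C\},
&
B_j&\equiv|\{v\in\C^\perp:|v|=j\}|.
\end{align*}
The elements of $\C^\perp$ are called dual words. We have
\begin{equation}
\sum_{v\in\C^\perp}\widehat f(v)=\frac1{|\C|}\sum_{x\in\C}f(x).
\label{eq:poisson}
\end{equation}
For $A\subset[n]$, the part of $A$ covered by short dual words is
\begin{equation*}
U_K(A)\equiv\bigcup\{v\in\C^\perp:v\subset A,\ |v|\leq K\}.
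\end{equation*}
Let $A_t$ denote a random subset of $[n]$ that contains each element independently with probability $t$, independently of the code.

An \emph{ensemble} is a random function $F$ drawn from a set $\F$ of functions on $\cube$. Let $\im\F$ be the union of their images. The \emph{rate} of the ensemble is $n^{-1}\log|\im\F|$. Following \cite{M14,M24}, we say that it has parameters $(\alpha_n,\beta_n)$ if the collision probabilities $\pi(x,x')\equiv\Prob(F(x)=F(x'))$ satisfy
\begin{equation*}
\sum_{x'\neq x:\ \pi(x,x')>\alpha_n/|\im\F|}\pi(x,x')\leq\beta_n
\quad\text{for all}\ x.
\end{equation*}
It has the \emph{hash property} if $\alpha_n\to1$ and $\beta_n\to0$. Put $\lambda_n\equiv\log(\alpha_n+\beta_n+1)$. Separating the pairs with $\pi(x,x')\leq\alpha_n/|\im\F|$ from the others gives
\begin{equation}
\sum_{x'}\pi(x,x')f(xx')
\leq\frac{\alpha_n2^n}{|\im\F|}\widehat f(\emptyset)+(\beta_n+1)\max f
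\label{eq:hash}
\end{equation}
for every $x$ and every $f\geq0$.

\section{Definition of Local Rate}
\label{sec:rate}

Fix $p\in(0,1/2)$ and let $\rho\equiv1-2p$. Let $X$ be uniform on $\cube$ and let $Y\equiv XN$, where $N$ has independent $\pm1$ entries of mean $\rho$. The variables $X$, $N$, and $F$ are independent. The encoder sends $M\equiv F(X)$, and the decoder produces $\widehat X\in\cube$ from $(F,M,Y)$. Its bit error rate is
\begin{equation*}
\Pb\equiv\frac1n\sum_{i=1}^n\Prob(\widehat X_i\neq X_i).
\end{equation*}
This is the problem of \cite{M24} with one losslessly reproduced source. Under the hash property, the constrained-random-number generator has vanishing error probability at every rate above $h(p)$. The trivial decoder $\widehat X=Y$ has $\Pb=p$.

\begin{df}
A possibly stochastic decoder has \emph{degree} $K$ if, for every $i$ and every value of $(F,M)$, the mean $\varphi_i(y)$ of its $i$-th output on input $y\in\cube$ has degree at most $K$ as a function of $y$.
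\end{df}

A decoder that makes $K$ adaptive queries to $y$ for each output bit has degree $K$. So does a quantum decoder that makes $K/2$ queries \cite{BBCMW01}.

\begin{df}
A rate $r$ is \emph{locally achievable} if there are ensembles with the hash property and rate at most $r+o(1)$, and decoders of degree $o(n/\log n)$, such that $\Pb\to0$. The \emph{local rate} $\rloc(p)$ is the infimum of the locally achievable rates.
\end{df}

Next, we define the quantity that bounds it from below.

\begin{df}
For $u\in(0,1/2]$ and $s\in(0,1/2)$, let
\begin{equation*}
\theta(u,s)\equiv1-4u(1-u)\left[1-2\sqrt{s(1-s)}\right].
\end{equation*}
Let
\begin{equation*}
\rLP(p)\equiv\sup\{h(u*s)-h(s):\theta(u,s)>\rho^2\}.
\end{equation*}
\end{df}

\begin{rem}
The quantity $1-\rLP(p)$ is the second linear-programming bound of McEliece, Rodemich, Rumsey, and Welch \cite{MRRW77} at relative distance $2p(1-p)$. The Elias bound at the same distance is $1-h(p)$. The gap in the next theorem is therefore the amount by which the former bound improves on the latter.
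\end{rem}

\begin{thm}
\label{thm:main}
For every $p\in(0,1/2)$, we have
\begin{equation*}
h(p)<\rLP(p)\leq\rloc(p)\leq h\big(1-2^{-h(p)}\big).
\end{equation*}
\end{thm}
\begin{IEEEproof}
The three inequalities are obtained as follows.
\begin{enumerate}
\item
Let $u\equiv p+p(1-p)\sqrt s$. Then $u(1-u)\leq p(1-p)(1+\sqrt s)$, so $\theta(u,s)>1-4p(1-p)=\rho^2$ for small $s$. As $s\to0$, we have
\begin{equation*}
h(u*s)-h(s)\geq h(u)-h(s)=h(p)+p(1-p)h'(p)\sqrt s-O(s\log(1/s)),
\end{equation*}
which exceeds $h(p)$ for small $s$.
\item
The second inequality follows from Theorem \ref{thm:converse}(a) below, because $\lambda_n$ is bounded under the hash property.
\item
The third inequality is Theorem \ref{thm:code} in Section \ref{sec:construction}.
\end{enumerate}
\end{IEEEproof}

The converse holds under conditions much weaker than the hash property.

\begin{thm}
\label{thm:converse}
Let $r<\rLP(p)$. Consider ensembles of rate at most $r$ with parameters $(\alpha_n,\beta_n)$, and decoders of degree $K$.
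\begin{itemize}
\item[(a)] If $K(\lambda_n+\log n)=o(n)$, then $\liminf\Pb\geq p$.
\item[(b)] If all functions in $\F$ are linear and $K=o(n)$, then
\begin{equation*}
\liminf\Pb\geq p-c\limsup\frac{\lambda_n}n,
\end{equation*}
where $c<\infty$ depends only on $p$ and $r$.
\end{itemize}
\end{thm}

In part (b), $K$ and $\lambda_n$ no longer enter through their product. The argument that achieves this also applies to individual codes. When we speak of decoding a linear code $\C$, we take $X$ uniform on $\C$ and $Y=XN$.

\begin{thm}
\label{thm:distance}
Let $0<\eta<1/12$. Consider binary linear codes with minimum distance at least $(1-\eta)n/2$ and dimension $k$, where
\begin{equation*}
\liminf\frac kn>12\rho^2\eta\log\frac1\eta.
\end{equation*}
Then all decoders of degree $o(n)$ satisfy
\begin{equation*}
\limsup(1-2\Pb)^2\leq\rho^2+12\eta(1-\rho^2)<1.
\end{equation*}
\end{thm}

The capacity $1-h(p)$ has order $\rho^2$. Hence a linear code with this distance can be decoded locally with vanishing error only at a fraction $O(\eta\log(1/\eta))$ of capacity.

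The last theorem concerns local list decoding in the sense of \cite{STV01}.

\begin{df}
\label{df:list}
An injective linear encoding of $k$ bits into $n$ bits is \emph{$(\delta,K,L)$-locally list decodable} if there is a stochastic procedure with the following property. Its inputs are a random seed $\omega$, an index $\iota\in[L]$, and a position $i\in[k]$, and it makes at most $K$ adaptive queries to a word $y$. Whenever the encoding of a message $m$ is within Hamming distance $\delta n$ of $y$, with probability at least $2/3$ over $\omega$ there is an $\iota$ such that, for every $i$, the output equals $m_i$ with probability at least $2/3$.
\end{df}

\begin{thm}
\label{thm:list}
Let $\delta\in(0,1/2)$. Consider $(\delta,K,L)$-locally list decodable binary linear codes with $K\log(2L)=o(n)$.
\begin{itemize}
\item[(a)] There is $c(\delta)>0$, depending only on $\delta$, such that $\limsup k/n\leq1-h(\delta)-c(\delta)$.
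\item[(b)] If $\delta=(1-\eta)/2$ with $\eta\leq1/12$, then $\limsup k/n\leq110\,\eta^3\log(1/\eta)$.
\end{itemize}
\end{thm}

We now illustrate the theorems and relate them to known results.

\begin{example}
Taking $u=1/2$ in the definition of $\rLP$, Theorem \ref{thm:main} gives
\begin{equation*}
1-h\big(1-2^{-h(p)}\big)\leq1-\rloc(p)\leq h\left(\frac{1-\sqrt{1-\rho^4}}2\right).
\end{equation*}
For $p=1/4$, we have $h(p)\approx0.811$ and $0.882\leq\rloc(p)\leq0.986$. As $\rho\to0$, the left side is $(1+o(1))\rho^4/(8\ln2)$ and the right side is $(1+o(1))\rho^4\log(1/\rho)$. The Slepian-Wolf saving is $(1+o(1))\rho^2/(2\ln2)$.
\end{example}

\begin{example}
Run $T$ parallel iterations of the sum-product algorithm on a factor graph of maximum degree $\Delta\geq2$ in which each node sees at most one symbol of $y$. The graph may depend on $(F,M)$ and may contain hidden variables, redundant checks, and cycles. Each output depends on at most $\Delta^{2T+2}$ symbols. Theorem \ref{thm:converse} thus applies to every ensemble with the hash property when $\Delta$ is polylogarithmic and $T=o(\log n/\log\log n)$.

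A conflict between distance and iterative thresholds was shown by Di, Richardson, and Urbanke \cite{DRU06} for unstructured low-density parity-check ensembles on the erasure channel. Theorems \ref{thm:converse} and \ref{thm:distance} assume neither a graph structure nor a particular update rule. Spatially coupled ensembles do approach capacity under belief propagation \cite{KRU13}. By Theorem \ref{thm:converse}(b), they can do so only while $\limsup\lambda_n/n$ stays above a positive constant, however their degrees and coupling are chosen.
\end{example}

\begin{example}
Over alphabets that grow as the gap to capacity shrinks, locally list-decodable and list-recoverable codes do approach capacity \cite{HRW20,KRSW18}. Theorem \ref{thm:list}(a) excludes this for binary linear codes, although they approach the capacity $1-h(\delta)$ when locality is not required. Concatenating a list-recoverable code of rate $\Omega(\eta)$ with a binary code of rate $\Omega(\eta^2)$, as in \cite{GR08}, gives rate $\Omega(\eta^3)$ at radius $(1-\eta)/2$ and preserves locality. Theorem \ref{thm:list}(b) shows that linear codes can improve on this by at most a logarithmic factor.

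The rate bounds of \cite{KT00,KW04} for locally decodable codes give no restriction at constant rate once $K\gg\log n$. The bounds of \cite{RSV21} for local list decoding concern the number of queries as a function of the radius and the error probability. Locally correctable codes near the Gilbert-Varshamov bound exist at low rates \cite{GKORS18}. They decode up to half the distance, where $\rho\geq1/2$, which is consistent with Theorem \ref{thm:distance}.
\end{example}

\begin{rem}
We do not determine $\rloc(p)$ exactly, and we do not know whether the logarithmic factors above are necessary. Theorems \ref{thm:distance} and \ref{thm:list} are proved only for linear codes.
\end{rem}

\section{Proof of Converse}
\label{sec:converse}

We begin with Theorem \ref{thm:converse}. Since $r<\rLP(p)$, there is a pair $(u,s)$ with $\theta\equiv\theta(u,s)>\rho^2$ and $1-h(u*s)+h(s)<1-r$. Lemma \ref{lem:kernel} in Appendix \ref{sec:kernel} provides $\gamma_0\in(0,1)$ and, for large $n$, a function $f\geq0$ such that $\widehat f\geq0$, $\widehat f(\emptyset)\leq1$, $\max f\leq2^{(1-r)n}\leq2^n/|\im\F|$, and
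\begin{equation}
\widehat f(v)\geq\theta^{|v|}/2\quad\text{whenever}\ |v|\leq\gamma_0n.
\label{eq:fhat}
\end{equation}
For this function, (\ref{eq:hash}) gives
\begin{equation}
\sum_{x'}\pi(x,x')f(xx')\leq\frac{2^{\lambda_n+n}}{|\im\F|}
\quad\text{for all}\ x.
\label{eq:collision}
\end{equation}

\subsection{Arbitrary Ensembles}

We prove Theorem \ref{thm:converse}(a) by bounding the low-degree part of the likelihood ratio of $Y$, a quantity familiar from \cite{KWB19}. Let $\cB\equiv F^{-1}(M)$ and $\nu(v)\equiv E[\chi_v(X)|F,M]$. Given $(F,M)$, the sequence $X$ is uniform on $\cB$. Hence
\begin{equation*}
\Xi\equiv\sum_v\widehat f(v)\nu(v)^2=\frac1{|\cB|^2}\sum_{x,x'\in\cB}f(xx').
\end{equation*}
Let $\mathcal E$ be the event $|\cB|\geq2^n/(n|\im\F|)$. There are at most $|\im\F|$ bins, so $\Prob(\mathcal E)\geq1-1/n$. Moreover,
\begin{equation*}
E[\one_{\mathcal E}\Xi]
=E\left[\frac{\one_{\mathcal E}}{|\cB|}\sum_{x'\in\cB}f(Xx')\right]
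\leq n2^{\lambda_n},
\end{equation*}
where the inequality follows from (\ref{eq:collision}). Let $\Lambda\equiv\lambda_n+2\log n+1$. By the Markov inequality, (\ref{eq:fhat}), and $\theta>\rho^2$, with probability at least $1-2/n$ the pair $(F,M)$ satisfies
\begin{equation}
\sum_{|v|\leq\gamma_0n}\rho^{2|v|}\nu(v)^2\leq2^\Lambda.
\label{eq:lowdegree}
\end{equation}
Fix such a pair. In the rest of this subsection, $E$ is the expectation given this pair, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution on $\cube$. Since $E[\chi_v(Y)]=\rho^{|v|}\nu(v)$, the Cauchy-Schwarz inequality and (\ref{eq:lowdegree}) give
\begin{equation}
E[g(Y)]\leq2^{\Lambda/2}\|g\|\quad\text{for every $g$ of degree at most $\gamma_0n$}.
\label{eq:transfer}
\end{equation}

Write $\varphi_i(y)=a_i(y)+y_ib_i(y)$, where $a_i$ and $b_i$ do not depend on $y_i$. Both are bounded by $1$ in absolute value. The function
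\begin{equation*}
W(y)\equiv\frac1n\sum_{i=1}^ny_ia_i(y)
\end{equation*}
has degree at most $K+1$. Because $N_i$ is independent of $X$ and of the other noise symbols, we have $E[Y_ia_i(Y)]=\rho E[X_ia_i(Y)]$ and $E[X_iY_ib_i(Y)]=\rho E[b_i(Y)]$. Therefore
\begin{equation}
\frac1n\sum_{i=1}^nE[X_i\varphi_i(Y)]\leq\rho+\frac{E[W(Y)]}\rho.
\label{eq:advantage}
\end{equation}

Let $j\equiv2\lceil\Lambda/2\rceil$ and $D\equiv j(K+1)$, so that $D=o(n)$. Take any $g$ of degree at most $D$, and write $g=g_{i,0}+y_ig_{i,1}$ with $g_{i,0},g_{i,1}$ independent of $y_i$. Then
\begin{equation*}
|\langle g,Wg\rangle|
=\left|\frac2n\sum_i\langle g_{i,0},a_ig_{i,1}\rangle\right|
\leq\frac2n\|g\|\sum_i\|g_{i,1}\|
\leq2\sqrt{\frac Dn}\,\|g\|^2,
\end{equation*}
where the last step uses $\sum_i\|g_{i,1}\|^2=\sum_v|v|\widehat g(v)^2\leq D\|g\|^2$. Thus multiplication by $W$ followed by projection onto degree at most $D$ is a symmetric operator of norm at most $2\sqrt{D/n}$ on the functions of degree at most $D$. Applying it $j$ times to the constant $1$ yields $W^j$, because no degree exceeds $D$ along the way. Hence $\|W^j\|\leq(2\sqrt{D/n})^j$. As $j$ is even and $j\geq\Lambda$, the Jensen inequality and (\ref{eq:transfer}) imply
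\begin{equation*}
E[W(Y)]\leq E[W(Y)^j]^{1/j}\leq2\sqrt{2D/n}=o(1).
\end{equation*}
Substituting this in (\ref{eq:advantage}) and averaging over $(F,M)$ gives $1-2\Pb\leq\rho+o(1)$.
\hfill\IEEEQED

\subsection{Linear Ensembles and Codes}

The linear case rests on two facts. By Lemma \ref{lem:decode}, a useful local decoder forces short dual words to cover a positive fraction of $A_{\rho^2}$. By Lemma \ref{lem:fill}, the weights of their sums then leave no gap longer than the words themselves. It is therefore enough to find one interval of weights, located at a positive multiple of $n$, in which $A_{\rho^2}$ is unlikely to contain a dual word.

We prove Theorem \ref{thm:converse}(b). Let $\C$ be the kernel of $F$. Given $(F,M)$, the sequence $X$ is uniform on a coset of $\C$. Inequality (\ref{eq:bits}) of Lemma \ref{lem:decode} in Appendix \ref{sec:erasure}, together with the Jensen inequality, gives
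\begin{equation}
(1-2\Pb)^2\leq\rho^2+\frac{1-\rho^2}{\rho^2n}E|U_{K+1}(A_{\rho^2})|.
\label{eq:linear}
\end{equation}
Since $|\C|\geq2^n/|\im\F|$, relations (\ref{eq:poisson}) and (\ref{eq:collision}) give $E[\sum_{v\in\C^\perp}\widehat f(v)]\leq2^{\lambda_n}$. All terms are nonnegative, so (\ref{eq:fhat}) implies
\begin{equation*}
E[B_j]\leq2^{\lambda_n+1}\theta^{-j}\quad\text{for}\ j\leq\gamma_0n.
\end{equation*}
Let $\e\equiv\limsup\lambda_n/n$, $d\equiv\log(\theta/\rho^2)>0$, and $c\equiv1/(\gamma_0\rho^3d)$. If $\e\geq\gamma_0d$, then $c\e\geq1$ and there is nothing to prove. Otherwise take $\gamma\in(\e/d,\gamma_0)$. Lemma \ref{lem:fill} in Appendix \ref{sec:dual} gives
\begin{equation*}
\Prob\big(|U_{K+1}(A_{\rho^2})|\geq2\gamma n\big)\leq(K+1)2^{\lambda_n+1-d\gamma n}\to0.
\end{equation*}
By (\ref{eq:linear}), we have $\limsup(1-2\Pb)^2\leq\rho^2+2\gamma/\rho^2\leq(\rho+\gamma/\rho^3)^2$. Letting $\gamma\downarrow\e/d$ gives $\liminf\Pb\geq p-c\e$.
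\hfill\IEEEQED

Finally, we prove Theorem \ref{thm:distance}. Inequality (\ref{eq:linear}) holds for a fixed code as well. The assumption on $k$ allows us to apply Lemma \ref{lem:bias} in Appendix \ref{sec:dual} for large $n$, with $t=\rho^2$ and with $K+1$ in place of $K$. It gives $E|U_{K+1}(A_{\rho^2})|\leq12\rho^2\eta n+o(n)$, and the theorem follows from (\ref{eq:linear}).
\hfill\IEEEQED

\section{Code Construction}
\label{sec:construction}

The ensemble below has local checks, which the decoder uses, and global checks, which restore the hash property. The condition that makes this possible is the one in Thommesen's theorem on concatenated codes \cite{T83}.

Let $r>h(1-2^{-h(p)})$. Choose $r_0\in(h(p),1)$ and $\xi\in(1-2^{-r_0},1/2)$ such that $h(\xi)<r$. Then
\begin{equation}
r_0<-\log(1-\xi)\leq h(\xi)<r.
\label{eq:order}
\end{equation}
Let $b\equiv\lceil b_0\log n\rceil$ for a large constant $b_0$. Fix block sizes $n_1,n_2,\ldots\in[b,2b]$ with sum $n$, and partition $[n]$ uniformly at random into blocks $J_1,J_2,\ldots$ of these sizes. The function $F$ consists of $m\equiv\lceil rn\rceil$ parity checks, drawn independently given the partition. For each $a$, there are $m_a\equiv\lceil r_0n_a\rceil$ checks whose supports are uniformly random subsets of $J_a$. The remaining supports are uniformly random subsets of $[n]$. By (\ref{eq:order}), we have $\sum_am_a\leq m$ for large $n$.

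The decoder runs one constrained-random-number generator on each block. That is, it samples $\widehat X_{J_a}$ from the conditional distribution of $X_{J_a}$ given $Y_{J_a}$ and the values of the $m_a$ checks of that block.

\begin{thm}
\label{thm:code}
For sufficiently large $b_0$, this ensemble has the hash property and rate $r+o(1)$. The decoder runs in polynomial time, reads $O(\log n)$ symbols of $Y$ for each output bit, and satisfies $\Prob(\widehat X\neq X)\to0$.
\end{thm}
\begin{IEEEproof}
We have $|\im\F|=2^m$. If $x$ and $x'$ differ exactly on $v\neq\emptyset$, then
\begin{equation*}
\pi(x,x')=2^{-m}E\prod_{a:\,v\cap J_a=\emptyset}2^{m_a}\leq2^{-m}\Psi(v),
\qquad
\Psi(v)\equiv E\prod_a\big(1+2^{m_a}\one_{\{v\cap J_a=\emptyset\}}\big).
\end{equation*}
Let $\alpha_n\equiv\prod_a(1+2^{m_a}(1-\xi)^{n_a})$. By (\ref{eq:order}), each term $2^{m_a}(1-\xi)^{n_a}$ is exponentially small in $b$, so $\alpha_n\to1$ when $b_0$ is large.

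Suppose that $|v|\geq\xi n$. A given collection of blocks of total size $l$ misses $v$ with probability at most $(1-\xi)^l$. Expanding the product therefore gives $\Psi(v)\leq\alpha_n$.

Every $v$ with $|v|<\xi n$ satisfies $\Prob(A_\xi=v)\geq2^{-nh(\xi)}$. Hence
\begin{equation*}
\sum_{0<|v|<\xi n}2^{-m}\Psi(v)\leq2^{nh(\xi)-m}E[\Psi(A_\xi)]=2^{nh(\xi)-m}\alpha_n\equiv\beta_n\to0,
\end{equation*}
which proves the hash property.

Choose $p'\in(p,1/2)$ with $h(p')<r_0$. Minimum-distance decoding of block $a$ fails with probability at most the probability of more than $p'n_a$ crossovers plus $2^{n_ah(p')-m_a}$. This is exponentially small in $b$. Sampling from the posterior distribution has at most twice the error probability of any other decision rule (see the lemma on stochastic decision in the appendix of \cite{M24}). A union bound over the blocks gives $\Prob(\widehat X\neq X)\to0$ for large $b_0$. Each block has at most $2^{2b}$ candidates, so enumeration takes polynomial time.
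\end{IEEEproof}

\section{Proof of Theorem \ref{thm:list}}
\label{sec:list}

Fix a word $y$ in Definition \ref{df:list}. Each pair $(\omega,\iota)$ can serve at most one message. Averaging over $\omega$ gives
\begin{equation}
\text{every ball of radius $\delta n$ contains at most $3L/2$ codewords}.
\label{eq:listsize}
\end{equation}
We show below that (\ref{eq:listsize}) makes short dual words scarce when the rate is too large. The next lemma shows that local list decoding needs them.

\begin{lem}
\label{lem:need}
In addition to the assumptions of Theorem \ref{thm:list}, let $k=\Omega(n)$ and $(1-2\delta)^2<t<1$. Then there is $K'=o(n)$ such that
\begin{equation*}
\Prob\big(|U_{K'}(A_t)|>k/16\big)\geq2^{-o(n)}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Choose $\rho\in(1-2\delta,\sqrt t)$, so that $p=(1-\rho)/2<\delta$. Let
\begin{equation*}
\mu\equiv\max\{1/2,(\rho^2/t)^{1/8}\}<1,
\end{equation*}
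and fix $\kappa\in(\sqrt\mu,1)$. Let $\ell$ be the least positive multiple of $8$ with $(\kappa^2/\mu)^\ell\geq16L^2$. Then $\ell=O(\log(2L))$ and $K\ell=o(n)$.

Repeat the procedure a constant number of times with the same $(\omega,\iota,i)$, and take the majority, so that success probability $2/3$ becomes at least $(1+\kappa)/2$. For fixed $(\omega,\iota)$, the mean output $\varphi_i(y)\in[-1,1]$ has degree at most $K_1=O(K)$. Let $m$ be uniform on $\{\pm1\}^k$, let $X$ be its encoding, let $Y=XN$, and let $\iota$ be uniform on $[L]$. For large $n$, with probability at least $1/(2L)$ we have $m_i\varphi_i(Y)\geq\kappa$ for all $i$. Since $\ell$ is even, we can therefore fix $(\omega,\iota)$ such that
\begin{equation}
E\left[\left(\frac1k\sum_{i=1}^km_i\varphi_i(Y)\right)^\ell\right]\geq\frac{\kappa^\ell}{2L}.
\label{eq:moment}
\end{equation}

Let $G:\FF_2^n\to\FF_2^k$ be the generator matrix, so that $\chi_v(X)=\chi_{Gv}(m)$. It is surjective with kernel $\C^\perp$. Let $I=(i_1,\ldots,i_\ell)$ be uniform on $[k]^\ell$, and let $e_I\in\FF_2^k$ be the sum of the corresponding unit vectors. Say that $v$ \emph{represents} $I$ if $Gv=e_I$ and $|v|\leq K_1\ell$. Expand the power in (\ref{eq:moment}), and apply (\ref{eq:target}) of Lemma \ref{lem:decode} to each product $\varphi_{i_1}\cdots\varphi_{i_\ell}$. With the Jensen inequality, this gives
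\begin{equation}
\Prob\big(\text{some $v\subset A_{\rho^2}$ represents $I$}\big)\geq\frac{\kappa^{2\ell}}{4L^2}\geq4\mu^\ell.
\label{eq:represent}
\end{equation}

We now bound the same probability from above. Generate $A_{\rho^2}$ by keeping each element of $A_t$ independently with probability $\rho^2/t$. Let $K'\equiv2K_1\ell=o(n)$, and fix a value of $A_t$ for which $U\equiv U_{K'}(A_t)$ has at most $k/16$ elements. If $v,v'\subset A_t$ both represent $I$, then $v+v'$ is a dual word of weight at most $K'$ in $A_t$, and so $v+v'\subset U$. Hence, when $I$ has a representative in $A_t$, the set $z_I\equiv v\setminus U$ does not depend on the choice of $v$. A representative can survive in $A_{\rho^2}$ only if all of $z_I$ is kept. When $|z_I|>\ell/8$, this has probability at most $\mu^\ell$.

It remains to bound the probability that $z_I$ is defined and $|z_I|\leq\ell/8$. Let $\V$ be the span of the columns of $G$ indexed by $U$, so that $\dim\V\leq k/16$. The event in question implies
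\begin{equation}
e_I\in Gz+\V\quad\text{for some $z\subset[n]$ with $|z|\leq\ell/8$}.
\label{eq:coset}
\end{equation}
Choose $J\subset[k]$ with $|J|=\dim\V$ such that the unit vectors indexed outside $J$ form a basis modulo $\V$. More than $\ell/2$ entries of $I$ lie in $J$ with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Otherwise, condition on the positions and values of the entries in $J$. The remaining $\ell'\in[\ell/2,\ell]$ entries are independent and uniform on a set of size $k'\geq k/2$. For each $z$, relation (\ref{eq:coset}) determines the sum of their unit vectors. By Fourier inversion and the Khintchine inequality, any given value of this sum has probability at most
\begin{equation*}
E\left|\frac{\sigma_1+\cdots+\sigma_{k'}}{k'}\right|^{\ell'}
\leq\left(\frac{\ell'}{k'}\right)^{\ell'/2}
\leq\left(\frac{2\ell}k\right)^{\ell/4},
\end{equation*}
where the $\sigma_i$ are independent uniform signs. There are at most $(8en/\ell)^{\ell/8}$ choices of $z$. The union bound gives $(32en\ell/k^2)^{\ell/8}$, which is at most $2^{-\ell}$ for large $n$ because $\ell=o(n)$ and $k=\Omega(n)$.

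Thus the left side of (\ref{eq:represent}) is at most $\Prob(|U_{K'}(A_t)|>k/16)+3\mu^\ell$. Hence this last probability is at least $\mu^\ell=2^{-o(n)}$.
\end{IEEEproof}

We prove part (a). By the first inequality of Theorem \ref{thm:main} with $p=\delta$, there are $u,s,R,t$ such that
\begin{equation*}
1-h(u*s)+h(s)<R<1-h(\delta),
\qquad
(1-2\delta)^2<t<\theta\equiv\theta(u,s).
\end{equation*}
Let $f$ and $\gamma_0$ be given by Lemma \ref{lem:kernel}, and define
\begin{equation*}
\gamma\equiv\min\left\{\frac{\gamma_0}2,\frac R{32}\right\},
\qquad
c(\delta)\equiv\min\left\{1-h(\delta)-R,\ \frac\gamma2\log\frac\theta t\right\}.
\end{equation*}
Suppose that $k/n\geq1-h(\delta)-c(\delta)$ along a subsequence. Then $k\geq Rn$ and $2\gamma n\leq k/16$.

By the type covering lemma \cite[Lemma 9.1]{CK11}, the words of weight $j$ can be covered by $2^{o(n)}[1+\binom nj2^{-nh(\delta)}]$ balls of radius $\delta n$, uniformly in $j$. Let $f_j$ be the value of $f$ at weight $j$. Using (\ref{eq:listsize}) and $L=2^{o(n)}$, we have
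\begin{equation*}
\sum_{x\in\C}f(x)
\leq2^{o(n)}\sum_{j=0}^nf_j\left[1+\binom nj2^{-nh(\delta)}\right]
\leq2^{o(n)}\left[2^{Rn}+2^{n(1-h(\delta))}\right],
\end{equation*}
where the second inequality uses $\max f\leq2^{Rn}$ and $\widehat f(\emptyset)\leq1$. By (\ref{eq:poisson}) and Lemma \ref{lem:kernel}, it follows that $B_j\leq2^{c(\delta)n+o(n)}\theta^{-j}$ for $j\leq\gamma_0n$. For every $K'=o(n)$, Lemma \ref{lem:fill} then gives
\begin{equation*}
\Prob\big(|U_{K'}(A_t)|>k/16\big)
\leq2^{c(\delta)n+o(n)}(t/\theta)^{\gamma n}
\leq2^{-c(\delta)n+o(n)}.
\end{equation*}
This contradicts Lemma \ref{lem:need}.

For part (b), let $t\equiv2\eta^2$, and suppose that $k/n\geq110\,\eta^3\log(1/\eta)$ along a subsequence. By (\ref{eq:listsize}), for large $n$ at most $2^{k/2}$ codewords have weight below $(1-\eta)n/2$. For every $K'=o(n)$ and large $n$, we have
\begin{equation*}
6t\eta n+K'+1\leq55\eta^3n\leq\frac k{2\log(1/\eta)},
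\qquad
12t\eta n=24\eta^3n\leq\frac k{16},
\end{equation*}
where the last inequality uses $110\log12>384$. Lemma \ref{lem:bias} now shows that $\Prob(|U_{K'}(A_t)|>k/16)$ is exponentially small, again contradicting Lemma \ref{lem:need}.
\hfill\IEEEQED

\appendix

\subsection{A Nonnegative Function with Nonnegative Fourier Coefficients}
\label{sec:kernel}

The function below plays the role of the polynomial in \cite{MRRW77}. It is related to the Fourier-analytic proof of the first linear-programming bound in \cite{NS09}, and its product form was suggested by the reading of these bounds through classical-quantum channels \cite{AG26}. We need a lower bound on all its low-order Fourier coefficients, so we give a complete proof.

\begin{lem}
\label{lem:kernel}
Let $u\in(0,1/2]$, $s\in(0,1/2)$, $\theta\equiv\theta(u,s)$, and $R>1-h(u*s)+h(s)$. There is $\gamma_0\in(0,1)$ such that, for all large $n$, some function $f$ on $\cube$ depending only on the weight satisfies
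\begin{equation*}
0\leq f\leq2^{Rn},\qquad
\widehat f\geq0,\qquad
\widehat f(\emptyset)\leq1,\qquad
\widehat f(v)\geq\theta^{|v|}/2\ \text{ for }|v|\leq\gamma_0n.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $P$ be the product distribution on $\cube$ with coordinate mean $\tau\equiv1-2u$. Let $\psi(z)\equiv(z-\tau)/\sqrt{1-\tau^2}$. The functions $\psi_S(x)\equiv\prod_{i\in S}\psi(x_i)$ are orthonormal in $L^2(P)$. Define
\begin{align*}
b_S&\equiv\sqrt{s^{|S|}(1-s)^{n-|S|}},
\\
g_0(x,x')&\equiv\sum_{S\subset[n]}b_S\psi_S(x)\psi_S(x')
=\prod_{i=1}^n\left[\sqrt{1-s}+\sqrt s\,\psi(x_i)\psi(x_i')\right].
\end{align*}
Then $Q_0(x,x')\equiv P(x)P(x')g_0(x,x')^2$ is a probability distribution under which the pairs $(x_i,x_i')$ are independent. Both of its marginals equal
\begin{equation*}
q(x)\equiv P(x)\sum_Sb_S^2\psi_S(x)^2,
\end{equation*}
which is the product distribution with $q(x_i=-1)=u*s$. Under $P$, the means of $x_i$, $x_i\psi(x_i)$, and $x_i\psi(x_i)^2$ are $\tau$, $\sqrt{1-\tau^2}$, and $-\tau$. Hence
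\begin{equation}
E_{Q_0}[x_ix_i']=\tau^2+2\sqrt{s(1-s)}\,(1-\tau^2)=\theta>0.
\label{eq:theta}
\end{equation}

Choose $\e>0$ with $s+\e\leq1/2$ and $1-h(u*s)+\e+h(s+\e)\leq R$. Define
\begin{align*}
\cS&\equiv\{S\subset[n]:|S|\leq(s+\e)n\},
\\
\T&\equiv\{x:q(x)\leq2^{-n[h(u*s)-\e]}\},
\\
g(x,x')&\equiv\one_\T(x)\one_\T(x')\sum_{S\in\cS}b_S\psi_S(x)\psi_S(x'),
\\
Q(x,x')&\equiv P(x)P(x')g(x,x')^2,
\\
f(z)&\equiv2^n\sum_xQ(x,xz).
\end{align*}
The function $f$ is nonnegative and invariant under permutations of the coordinates. Its Fourier coefficients are
\begin{equation*}
\widehat f(v)=\sum_{x,x'}Q(x,x')\chi_v(x)\chi_v(x')
=\sum_{S,S'\in\cS}b_Sb_{S'}\big(E_P[\one_\T\chi_v\psi_S\psi_{S'}]\big)^2\geq0,
\end{equation*}
and $\widehat f(\emptyset)=\sum Q\leq\sum_Sb_S^2=1$. Since $\widehat f\geq0$, the maximum of $f$ is attained at the word of weight zero. Therefore
\begin{align*}
\max f
&=2^n\sum_{x\in\T}P(x)^2\left[\sum_{S\in\cS}b_S\psi_S(x)^2\right]^2
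\\
&\leq2^n\sum_{x\in\T}q(x)P(x)\sum_{S\in\cS}\psi_S(x)^2
\\
&\leq2^{n[1-h(u*s)+\e]}|\cS|\leq2^{Rn},
\end{align*}
where the first inequality is the Cauchy-Schwarz inequality and the second uses the definition of $\T$ and $E_P[\psi_S^2]=1$.

Finally, in $L^2(P\times P)$ we have
\begin{equation*}
\|g-g_0\|\leq\left[\sum_{S\notin\cS}b_S^2\right]^{1/2}+\big[2(1-q(\T))\big]^{1/2}\leq2^{-\zeta n}
\end{equation*}
for some $\zeta>0$ and all large $n$, by the Chernoff bound. Both $g$ and $g_0$ have norm at most $1$, so $\sum|Q-Q_0|\leq2^{1-\zeta n}$. By (\ref{eq:theta}), we obtain $|\widehat f(v)-\theta^{|v|}|\leq2^{1-\zeta n}$ for all $v$. Any $\gamma_0\in(0,1)$ with $\gamma_0\log(1/\theta)<\zeta$ completes the proof.
\end{IEEEproof}

\subsection{From Crossovers to Erasures}
\label{sec:erasure}

For unrestricted estimators, it is known that observing each bit with correlation $\rho$ is no more informative than observing it exactly with probability $\rho^2$ \cite{PW20,AB20}. The next two lemmas give a version of this comparison that keeps track of the degree. The proof uses a dual certificate, in the spirit of \cite{SoW25}.

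\begin{lem}
\label{lem:compare}
Let $\cS$ be any family of subsets of $[n]$, and let $g$ be a linear combination of $\{\chi_v\}_{v\in\cS}$. Then
\begin{equation*}
\big(E[g(N)]\big)^2\leq E[g(N)^2]\,\Prob\big(v\subset A_{\rho^2}\ \text{for some}\ v\in\cS\big).
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $H$ be the multilinear polynomial on $\mathbb R^n$ whose value at the indicator vector $\one_A$ is $1$ if $A$ contains a member of $\cS$, and $0$ otherwise. The variable $\rho N_i$ has first and second moments equal to $\rho^2$, as does the indicator of $i\in A_{\rho^2}$. Since $H^2$ has degree at most two in each variable, we have
\begin{equation*}
E[H(\rho N)^2]=E[H(\one_{A_{\rho^2}})^2]
=\Prob\big(v\subset A_{\rho^2}\ \text{for some}\ v\in\cS\big).
\end{equation*}
Every affine function $l$ of one variable satisfies $E[N_il(\rho N_i)]=\rho\,l(1)$ and $E[l(\rho N_i)]=l(\rho^2)$. Applying these identities coordinate by coordinate, for $v\in\cS$ we obtain
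\begin{equation*}
E[\chi_v(N)H(\rho N)]=\rho^{|v|}E[H(\one_{v\cup A_{\rho^2}})]=\rho^{|v|}=E[\chi_v(N)].
\end{equation*}
Thus $E[g(N)]=E[g(N)H(\rho N)]$, and the Cauchy-Schwarz inequality finishes the proof.
\end{IEEEproof}

\begin{lem}
\label{lem:decode}
Let $X$ be uniform on a coset of a linear code $\C$, and let $Y=XN$. For every $a\subset[n]$ and every $\varphi:\cube\to[-1,1]$ of degree at most $K$,
\begin{equation}
\big(E[\chi_a(X)\varphi(Y)]\big)^2
\leq\Prob\big(\text{some $v\in a+\C^\perp$ with $|v|\leq K$ lies in $A_{\rho^2}$}\big).
\label{eq:target}
\end{equation}
For any such functions $\varphi_1,\ldots,\varphi_n$,
\begin{equation}
\frac1n\sum_{i=1}^n\big(E[X_i\varphi_i(Y)]\big)^2
\leq\rho^2+\frac{1-\rho^2}{\rho^2n}E|U_{K+1}(A_{\rho^2})|.
\label{eq:bits}
\end{equation}
\end{lem}
\begin{IEEEproof}
The function
\begin{equation*}
g(z)\equiv E[\chi_a(X)\varphi(Xz)]=\sum_v\widehat\varphi(v)E[\chi_{a+v}(X)]\chi_v(z)
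\end{equation*}
is bounded by $1$ in absolute value. Only the sets $v\in a+\C^\perp$ with $|v|\leq K$ contribute to the sum. Lemma \ref{lem:compare} gives (\ref{eq:target}).

Let $\pi_i$ be the probability that some dual word of weight at most $K+1$ contains $i$ and lies in $A_{\rho^2}\cup\{i\}$. This event is independent of whether $i\in A_{\rho^2}$. For $a=\{i\}$, the right side of (\ref{eq:target}) is therefore at most $\rho^2+(1-\rho^2)\pi_i$. Also, $\Prob(i\in U_{K+1}(A_{\rho^2}))=\rho^2\pi_i$. Averaging over $i$ gives (\ref{eq:bits}).
\end{IEEEproof}

\subsection{Short Dual Words in a Random Set}
\label{sec:dual}

\begin{lem}
\label{lem:fill}
For every linear code and every $w>0$,
\begin{equation*}
\Prob\big(|U_K(A_t)|\geq2w\big)\leq\sum_{w\leq j<w+K}B_jt^j.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Suppose that $|U_K(A)|\geq2w$, and consider the span of the dual words of weight at most $K$ in $A$. A uniform element of this span has mean weight $|U_K(A)|/2$, so some element has weight at least $w$. Write it as a sum of these short words. Consecutive partial sums differ in weight by at most $K$. The first partial sum of weight at least $w$ is thus a dual word in $A$ with weight in $[w,w+K)$. A fixed set of size $j$ lies in $A_t$ with probability $t^j$, and the union bound gives the lemma.
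\end{IEEEproof}

\begin{lem}
\label{lem:bias}
Let $\eta,t\in(0,1)$. Let $\C$ be a linear code of dimension $k$ with at most $2^{k/2}$ words of weight below $(1-\eta)n/2$. If $6t\eta n+K+1\leq k/(2\log(1/\eta))$, then
\begin{equation*}
\Prob\big(|U_K(A_t)|\geq12t\eta n\big)\leq8\cdot2^{-6t\eta n}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $X$ be uniform on $\C$, let $Z\equiv\sum_iX_i$, and let $Z_+\equiv\max\{Z,0\}$. The moment $E[Z^j]$ counts the $j$-tuples of coordinates whose unit vectors sum to a dual word. In particular, $E[Z^j]\geq j!B_j\geq0$. For odd $l\leq k/(2\log(1/\eta))$, we have
\begin{equation*}
E|Z|^l\leq2E[Z_+^l]\leq2\left[(\eta n)^l+2^{-k/2}n^l\right]\leq4(\eta n)^l,
\end{equation*}
where the first inequality uses $E[Z^l]\geq0$ and the second uses the assumption on $\C$.

Let $w\equiv6t\eta n$ and $w\leq j<w+K$. Take for $l$ the odd element of $\{j,j+1\}$. The H\"older inequality gives $E|Z|^j\leq4(\eta n)^j$, and hence
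\begin{equation*}
B_jt^j\leq4\left(\frac{et\eta n}j\right)^j\leq4\cdot2^{-j}.
\end{equation*}
Summing over $j$ in Lemma \ref{lem:fill} completes the proof.
\end{IEEEproof}

\end{document}
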